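# A Short Convergence Proof for the Mixed Descent Method in Two-Class Network Equilibrium

Claude

*Autonomous unpublished manuscript*

Marcotte and Wynter (2004) showed that their mixed descent method converges on two-class equilibrium problems whose cost operator is Lipschitz continuous and strongly nested monotone. We give an elementary proof of this theorem, based on one upper bound for the gap function. It uses no derivatives, no closedness of algorithmic maps and no compactness, and it shows that every iteration reduces the gap by a fixed factor. For compact convex feasible sets and Lipschitz continuous arc delays, the same bound also yields their result on the convergence of arc flows under partial nested monotonicity.

*Key words*: multiclass network equilibrium; nested monotonicity; gap functions; linear convergence

## Introduction

When two classes of traffic share a network, the equilibrium conditions form a variational inequality whose cost operator is usually asymmetric and often nonmonotone. Cohen and Chaplais (1988) identified a weaker structure, nested monotonicity, in which the problem becomes strongly monotone once the first class is replaced by its equilibrium response to the second. The mixed descent method of Marcotte and Wynter (2004) exploits this structure. It computes the response of the first class, and then moves the second class by an exact line search on the gap function of Fukushima (1992). Their main result, Theorem 3.11, states that the iterates converge to the unique equilibrium.

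The difficulty is that the response, and hence the gap function, need not be smooth. Marcotte and Wynter obtain a descent property, which they credit to Zhu and Marcotte (1993), from graphical derivatives and a theorem on the semidifferentiability of maximal monotone mappings. They conclude by the theory of closed algorithmic maps on a compact set.

Descent on gap functions of nonsmooth operators has also been studied for its own sake. Konnov (2006) proved convergence of a line search method under strong monotonicity. Ng and Tan (2007) analyzed an Armijo-type method through Clarke–Rockafellar directional derivatives, and Panicucci et al. (2009) treated monotone, locally Lipschitz operators on bounded sets. Linear rates were obtained by Li et al. (2025) for the related D-gap function, through subdifferential formulas and the Kurdyka–Łojasiewicz inequality. Alshahrani (2026) obtained them for Fukushima's function, with the regularization parameter restricted so that the projection step is a contraction.

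In this paper, we do not differentiate the gap function at all. We write it as a sum of two nonnegative terms, bound it along the search segment by a corresponding sum, and observe that a suitable step shrinks both terms. The ingredients are classical. The bound is an instance of weak duality (see Altangerel et al. 2006 for dual forms of gap functions). Its first term decreases as in the Frank–Wolfe method (see Hough 2026 for variational inequalities), and its second term decreases by the contraction estimate of Zarantonello (1960). Our contribution is their combination in Lemma 3.1 and Theorem 3.2, which we have not found in earlier work.

We explain in §1 why two natural arguments do not apply directly. The problem is reduced to a single class in §2, and the theorem is proved in §3. These two sections use only two textbook facts, stated in §2. Section 4 treats partial nested monotonicity, and §5 concludes.

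## 1. Obstacles to Differentiation and Contraction

Consider the affine costs $t_1=x_1-x_2$ and $t_2=x_1+x_2$ on closed convex sets $\mathcal X_1,\mathcal X_2\subset\mathbb R^2$. The response of Class 1 to a flow $u$ of Class 2 is the projection of $u$ onto $\mathcal X_1$. Class 2 therefore faces the strongly monotone cost $u+\operatorname{Proj}_{\mathcal X_1}(u)$. This cost has kinks when $\mathcal X_1$ is a polygon, and for a general convex set it need not even have directional derivatives (Shapiro 1994). Smoothness of the data thus does not justify differentiating the gap function.

One might instead hope that the projection step $u\mapsto\operatorname{Proj}(u-T(u))$, where $T$ is the cost faced by Class 2, is a contraction. This requires a suitably scaled metric, which the method does not assume. For $T(u)=3u$ on the real line, the step sends $u$ to $-2u$. We shall therefore estimate the gap function directly, at one explicit point of the search segment.

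## 2. Nested Monotonicity and the Reduced Problem

For a set $K$ and an operator $f$ on $K$, the problem $\mathrm{VIP}(f,K)$ asks for $x\in K$ such that $\langle f(x),z-x\rangle\ge0$ for all $z\in K$. The operator is *strongly monotone*, with modulus $\mu>0$, if $\langle f(x)-f(z),x-z\rangle\ge\mu\|x-z\|^2$ for all $x,z\in K$. We use two standard facts about a nonempty closed convex set $K$ in a Euclidean space (Facchinei and Pang 2003, Theorems 1.5.5 and 2.3.3).

- **(F1)** The projection onto $K$ is nonexpansive, and the projection $y$ of a point $w$ satisfies $\langle y-w,z-y\rangle\ge0$ for all $z\in K$.
- **(F2)** If $f$ is continuous and strongly monotone on $K$, then $\mathrm{VIP}(f,K)$ has exactly one solution.

ASSUMPTION 2.1. *The sets $\mathcal X_1\subset\mathbb R^{n_1}$ and $\mathcal X_2\subset\mathbb R^{n_2}$ are nonempty, closed and convex. The operator $t=(t_1,t_2)$ is Lipschitz continuous on $\mathcal X=\mathcal X_1\times\mathcal X_2$, with constant $L_t$.*

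Marcotte and Wynter also assume that $t$ is continuously differentiable, and their proof takes $\mathcal X_2$ to be compact. Neither condition is needed for Theorem 3.2.

DEFINITION 2.2 (STRONG NESTED MONOTONICITY). The operator $t$ is strongly nested monotone if the following conditions hold.

(1) For every $u\in\mathcal X_2$, the operator $t_1(\cdot,u)$ is strongly monotone on $\mathcal X_1$, with a modulus $\mu_1$ independent of $u$. The solution of $\mathrm{VIP}(t_1(\cdot,u),\mathcal X_1)$ is called the *response* and is denoted by $r(u)$.

(2) The *reduced operator* $R(u):=t_2(r(u),u)$ is strongly monotone on $\mathcal X_2$.

The next lemma is due to Cohen and Chaplais (1988). We include its proof for completeness.

LEMMA 2.3. *Let Assumption 2.1 hold and let $t$ be strongly nested monotone. Then $r$ and $R$ are Lipschitz continuous. The problem $\mathrm{VIP}(R,\mathcal X_2)$ has a unique solution $u^*$, and $(r(u^*),u^*)$ is the unique solution of $\mathrm{VIP}(t,\mathcal X)$.*

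PROOF. Let $x=r(u)$ and $x'=r(v)$. Testing the inequality that defines each response at the other response, and adding, gives $\langle t_1(x,u)-t_1(x',v),x-x'\rangle\le0$. Hence

$$
\begin{aligned}
\mu_1\|x-x'\|^2&\le\langle t_1(x,u)-t_1(x',u),x-x'\rangle\\
&\le\langle t_1(x',v)-t_1(x',u),x-x'\rangle\le L_t\|u-v\|\,\|x-x'\|.
\end{aligned}
$$

Thus $r$, and with it $R$, is Lipschitz continuous, and (F2) provides $u^*$. Since $\mathcal X$ is a product, $(x_1,x_2)$ solves $\mathrm{VIP}(t,\mathcal X)$ exactly when $x_1=r(x_2)$ and $x_2$ solves $\mathrm{VIP}(R,\mathcal X_2)$. □

## 3. Convergence of the Algorithm

The method depends on an arbitrary symmetric positive definite matrix $G$. Write $\langle u,v\rangle_G=\langle u,Gv\rangle$, let $\|\cdot\|_G$ be the associated norm, and set $T:=G^{-1}R$, so that $\langle T(u),h\rangle_G=\langle R(u),h\rangle$. The gap function is

$$
g(u):=\max_{z\in\mathcal X_2}\Big\{\langle T(u),u-z\rangle_G-\tfrac12\|u-z\|_G^2\Big\},\qquad u\in\mathcal X_2. \tag{1}
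$$

Completing the square shows that the maximum is attained at the $G$-projection $y(u)$ of $u-T(u)$ onto $\mathcal X_2$. In particular, $g$ is continuous whenever $T$ is.

Fix $u\in\mathcal X_2$, and put

$$
y:=y(u),\qquad d:=y-u,\qquad p:=T(u)+d,\qquad a:=\langle p,u-y\rangle_G .
$$

By (F1),

$$
\langle p,z-y\rangle_G\ge0\qquad\text{for all }z\in\mathcal X_2. \tag{2}
$$

Taking $z=u$ in (2) and $z=y$ in (1), we obtain

$$
a\ge0,\qquad g(u)=a+\tfrac12\|d\|_G^2. \tag{3}
$$

In traffic terms, $y$ is a cheapest assignment for the fixed costs $Gp$, and $a$ is the excess cost of $u$ at those costs. The idea of the proof is to keep $p$ fixed while $u$ moves toward $y$.

LEMMA 3.1 (UPPER BOUND ON THE SEARCH SEGMENT). *Let $s\in[0,1]$ and $\Delta:=T(u+sd)-T(u)$. Then*

$$
g(u+sd)\le(1-s)\,a+\tfrac12\|\Delta-d\|_G^2. \tag{4}
$$

PROOF. Let $v=u+sd$, so that $v-y=(1-s)(u-y)$ and $T(v)=p+(\Delta-d)$. For every $z\in\mathcal X_2$, inequality (2) and the Cauchy–Schwarz inequality give, respectively,

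$$
\langle p,v-z\rangle_G\le\langle p,v-y\rangle_G=(1-s)\,a,
$$

$$
\langle\Delta-d,v-z\rangle_G-\tfrac12\|v-z\|_G^2\le\tfrac12\|\Delta-d\|_G^2 .
$$

Add the two lines and maximize over $z$. □

The lemma holds for any operator $T$. Monotonicity and Lipschitz continuity enter only when we estimate the last term of (4).

### 3.1. The Mixed Descent Method

(1) Choose $x_2^0\in\mathcal X_2$ and set $k=0$.

(2) Compute a solution $x_1^k$ of $\mathrm{VIP}(t_1(\cdot,x_2^k),\mathcal X_1)$.

(3) Set $d^k=y(x_2^k)-x_2^k$ and $x_2^{k+1}=x_2^k+s_kd^k$, where $s_k$ minimizes $g(x_2^k+sd^k)$ over $s\in I_k$.

(4) Increase $k$ by one and return to Step 2.

Here $I_k$ is any closed interval of feasible step sizes that contains $[0,1]$. This covers both usual forms of exact line search: over $[0,1]$, and over all feasible nonnegative steps.

Under the hypotheses of Lemma 2.3, $T$ is strongly monotone and Lipschitz continuous for the inner product $\langle\cdot,\cdot\rangle_G$. A modulus may always be decreased and a Lipschitz constant increased. We can therefore fix $0<\mu\le1\le L$ such that, for all $u,v\in\mathcal X_2$,

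$$
\langle T(v)-T(u),v-u\rangle_G\ge\mu\|v-u\|_G^2,\qquad \|T(v)-T(u)\|_G\le L\|v-u\|_G. \tag{5}
$$

The method does not need to know these constants. The following statement contains Theorem 3.11 of Marcotte and Wynter (2004).

THEOREM 3.2. *Let Assumption 2.1 hold and let $t$ be strongly nested monotone. From any feasible starting point, the mixed descent method is well defined, and the whole sequence $(x_1^k,x_2^k)$ converges to the unique solution $(r(u^*),u^*)$ of $\mathrm{VIP}(t,\mathcal X)$. Moreover, with $q:=1-\mu^2/L^2<1$,*

$$
g(x_2^{k+1})\le q\,g(x_2^k),\qquad \|x_2^k-u^*\|_G^2\le\frac{2g(x_2^0)}{\mu^2}\,q^k. \tag{6}
$$

PROOF. Let $u\in\mathcal X_2$. Since $u^*$ solves the reduced problem, (5) gives $\langle T(u),u-u^*\rangle_G\ge\mu\|u-u^*\|_G^2$. Choosing the feasible point $z=u+\mu(u^*-u)$ in (1), we obtain

$$
g(u)\ge\tfrac12\mu^2\|u-u^*\|_G^2. \tag{7}
$$

The continuous function $g$ thus has compact level sets, so every line search attains its minimum.

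Now apply Lemma 3.1 at $u=x_2^k$ with the trial step $s=\mu/L^2\in(0,1]$. By (5),

$$
\|\Delta-d\|_G^2\le(1-2\mu s+L^2s^2)\|d\|_G^2=q\,\|d\|_G^2 .
$$

Also $1-s\le1-\mu s=q$. The exact line search does at least as well as the trial step, so (4) and (3) yield

$$
g(x_2^{k+1})\le g(u+sd)\le q\,a+\tfrac q2\|d\|_G^2=q\,g(x_2^k).
$$

Together with (7), this proves (6). Hence $x_2^k\to u^*$, and $x_1^k=r(x_2^k)\to r(u^*)$ by Lemma 2.3. □

Error bounds such as (7) are well known; see Taji et al. (1993) and Wu et al. (1993).

REMARK 3.3. The factor $q$ cannot be improved in terms of $\mu$ and $L$ in this generality. Take $\mathcal X_1=\mathbb R$, $\mathcal X_2=\mathbb R^2$, $G=I$, $t_1=x_1$ and $t_2=Mx_2$, where

$$
M=\begin{pmatrix}\mu&-\beta\\ \beta&\mu\end{pmatrix},\qquad \beta=\sqrt{L^2-\mu^2}.
$$

Then $g(u)=\frac12\|Mu\|^2$, $d=-Mu$ and $g(u+sd)=(1-2\mu s+L^2s^2)\,g(u)$. Every exact line search therefore multiplies the gap by exactly $q$.

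## 4. Extension to Partial Nested Monotonicity

In a network, delays depend only on the total arc flows of each class, and many origin-destination flows may produce the same totals. Strong monotonicity can then be expected only in the arc flows. Marcotte and Wynter (2004, Corollary 4.4) treat this case separately. We show that Lemma 3.1 covers it as well. Let $A$ be the matrix that aggregates origin-destination flows into arc flows, and let $\mathcal Z_i=A\mathcal X_i$.

ASSUMPTION 4.1. *The sets $\mathcal X_1,\mathcal X_2$ are nonempty, compact and convex, and $t_i(x)=A^{\top}F_i(Ax_1,Ax_2)$ for $i=1,2$, where $F=(F_1,F_2)$ is Lipschitz continuous on $\mathcal Z_1\times\mathcal Z_2$.*

DEFINITION 4.2 (PARTIAL NESTED MONOTONICITY). The operator $t$ is partially nested monotone if $F$ is strongly nested monotone on $\mathcal Z_1\times\mathcal Z_2$.

Lemma 2.3, applied to $F$, provides a Lipschitz continuous response $\rho$, a Lipschitz continuous and strongly monotone reduced operator $\Phi(w)=F_2(\rho(w),w)$, and the unique solution $w^*$ of $\mathrm{VIP}(\Phi,\mathcal Z_2)$. The identity

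$$
\langle t_i(x),z-x_i\rangle=\langle F_i(Ax_1,Ax_2),Az-Ax_i\rangle
$$

has two consequences. First, the equilibria are exactly the points $x\in\mathcal X$ with $(Ax_1,Ax_2)=(\rho(w^*),w^*)$. Second, the responses to $u$ are exactly the points $x_1\in\mathcal X_1$ with $Ax_1=\rho(Au)$. All these responses give the same reduced operator $R(u)=A^{\top}\Phi(Au)$, and we define $T$, $g$ and $y$ from $R$ as in §3.

THEOREM 4.3. *Let Assumption 4.1 hold and let $t$ be partially nested monotone. From any feasible starting point, and for any choice of responses in Step 2, the mixed descent method is well defined and $(Ax_1^k,Ax_2^k)$ converges to the equilibrium arc flows $(\rho(w^*),w^*)$.*

PROOF. The line searches attain their minima because $g$ is continuous and $\mathcal X_2$ is compact. By the properties of $\Phi$, there are constants $0<\mu\le1\le L$ for which (5) holds with $\|A(v-u)\|$ in place of $\|v-u\|_G$ on the right-hand sides. At $u=x_2^k$, the trial step $s=\mu/L^2$ now gives $\|\Delta-d\|_G^2\le\|d\|_G^2-\mu s\|Ad\|^2$. By Lemma 3.1,

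$$
g(x_2^{k+1})\le(1-s)\,a+\tfrac12\|d^k\|_G^2-\tfrac{\mu s}2\|Ad^k\|^2\le g(x_2^k)-\tfrac{\mu s}2\|Ad^k\|^2. \tag{8}
$$

Since $g\ge0$, it follows that $Ad^k\to0$. As $\Phi$ is bounded on $\mathcal Z_2$, evaluating (1) at its maximizer gives

$$
0\le g(x_2^k)\le-\langle\Phi(Ax_2^k),Ad^k\rangle\longrightarrow0 .
$$

Every cluster point $u$ of $\{x_2^k\}$ thus satisfies $g(u)=0$, so that $d=0$ by (3). Inequality (2) then says that $Au$ solves $\mathrm{VIP}(\Phi,\mathcal Z_2)$, that is, $Au=w^*$. By compactness, $Ax_2^k\to w^*$, and $Ax_1^k=\rho(Ax_2^k)\to\rho(w^*)$. □

Feasible sets of network flows are polyhedral, and in that case the linear rate survives. Bertsekas and Gafni (1982) exploited the same structure for projection methods with small step sizes.

COROLLARY 4.4. *Under the hypotheses of Theorem 4.3, suppose that $\mathcal X_2$ is a polytope and that $I_k=[0,1]$ for all $k$. Then $x_2^k$ itself, and the arc flows of both classes, converge at a geometric rate.*

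PROOF. The theorem of Hoffman (1952) bounds the distance from a point to the solution set of a consistent linear system by a multiple of the constraint violation at that point, with a constant independent of the right-hand side. It provides $H\ge1$ such that, for all $u,y\in\mathcal X_2$, some $z\in\mathcal X_2$ satisfies $Az=Ay$ and $\|z-u\|_G\le H\|A(y-u)\|$.

Take $y=y(u)$. The linear term in (1) has the same value at $z$ and at $y$. Since $y$ is the maximizer, $\|d\|_G\le\|z-u\|_G\le H\|Ad\|$. The first inequality in (8), together with (3), now gives

$$
g(x_2^{k+1})\le(1-\mu s/H^2)\,g(x_2^k).
$$

Hence the steps $\|x_2^{k+1}-x_2^k\|_G\le\|d^k\|_G\le(2g(x_2^k))^{1/2}$ are bounded by a convergent geometric series. The claim for the arc flows follows from the Lipschitz continuity of $\rho$. □

## 5. Conclusions

For Lipschitz continuous, strongly nested monotone costs, the convergence of the mixed descent method follows from the splitting (3) and the bound (4). Moving toward the projection reduces the excess cost by linearity, and it reduces the squared term by strong monotonicity. The nonsmoothness of the response plays no role. The resulting linear rate holds for every metric $G$, and the same bound handles partial nested monotonicity on compact sets.

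The argument uses exact responses and the quadratic regularization for which the method was formulated. Inexact solution of the Class 1 problem is a natural subject for further study.
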